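# Optimal Partnership Contracts: Randomization and Waste

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider risk-neutral partners with unlimited liability who take hidden actions from finite sets and may discard output. For two partners, two actions and two outputs, Cheng (2004) showed that the second best is reached either without waste or near a pure strategy profile. We find the sharp form of this alternative for all finite numbers of partners, actions and outputs. In every game the second best can be approached either without waste or with each partner using at most $\sigma$ actions, and we give a formula for the smallest $\sigma$ that works for all games of a given size. With two partners and two outputs, an optimal contract exists. With two outputs and an additive or multiplicative technology, the alternative between pure strategies and no waste holds for any numbers of partners and actions.

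## 1 Introduction

Partners who cannot observe each other's actions have two costly ways to improve their incentives. They can agree to destroy part of the output after some outcomes, as in Holmström (1982). They can also randomize, so that deviations become easier to detect, as in Legros and Matthews (1993). This paper asks how far the two devices have to be combined in a second-best contract.

Much of the partnership literature gives conditions under which the first best can be reached or approached; see d'Aspremont and Gérard-Varet (1998) and, for contracts with a mediator, Rahman and Obara (2010). Less is known when those conditions fail. The closest work to ours is Cheng (2004), who treats two partners with two actions each and two outputs. His Theorem 15 shows that the second best is found either near a pure profile or at a profile that can be implemented without waste. He leaves larger games aside.

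We settle the question for every size of game. Let $n\ge2$ partners have $2\le M_1\le\dots\le M_n$ actions, let there be $K\ge2$ outputs, and put

$$
N=\sum_{i<n}(M_i-1),\qquad
\sigma=\begin{cases}
\min\{M_n,N\} & \text{if } K=2,\\
1 & \text{if } K\ge3,\ n=2,\ M_1=M_2=2,\\
\min\{M_n,N+1\} & \text{otherwise.}
\end{cases}
\tag{1}
$$

Our main result, Theorem 8, says that in Cheng's model the second best can always be approached either without waste or with each partner using at most $\sigma$ actions. No smaller number works for all games of that size. Thus his alternative extends to two partners when one of them has two actions and there are two outputs, and when both have two actions and there are any number of outputs. For every other size it can fail.

Two further results concern games with two outputs. With two partners the optimum is attained, so that in Cheng's own setting "near a pure profile" can be replaced by "at a pure profile". If the probability of success is a sum of individual terms, or a constant plus a product of individual terms, his alternative holds for any numbers of partners and actions. Every game covered by his theorem has one of these forms.

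Mixed strategies have also been studied for a profit-maximizing principal whose agents have limited liability. Babaioff, Feldman and Nisan (2010) and Dütting, Ezra, Feldman and Kesselheim (2025) bound the principal's gain from randomization and show that there is none for supermodular technologies. Their objective and constraints differ from ours. The count $N+1$ is familiar from the study of equilibrium supports (Kreps (1981), McKelvey and McLennan (1997)), and that upper bound is routine. What is new in (1) is the saving of one action in the first two cases and the sharpness in all cases.

Section 2 presents the model and an example. Section 3 sets up the question and gives the routine bound. Section 4 treats two outputs by linear programming, and Section 5 treats two-by-two games with many outputs. Section 6 constructs games that attain the bounds. Section 7 collects the results.

## 2 Sharing Contracts with Waste

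We use the model of Cheng (2004). Partner $i$ chooses $a_i$ from a set $A_i$ of $M_i$ actions at cost $v_i(a_i)$. At the profile $a$, output $k\in\{1,\dots,K\}$ is observed with probability $\pi_k(a)$ and is worth $y_k$. We call $(M_1,\dots,M_n;K)$ the *size* of the game. Partners randomize independently, and functions of actions are extended to mixed profiles $\alpha$ by taking expectations. A partner *uses* the actions to which he gives positive probability. The total surplus is

$$W(\alpha)=\sum_k\pi_k(\alpha)y_k-\sum_i v_i(\alpha_i).$$

A *contract* specifies shares $s_{ik}$, of either sign, with $\sum_i s_{ik}\le y_k$ for all $k$. It is *balanced* if equality holds for all $k$. Partner $i$'s payoff is $\sum_k\pi_k(\alpha)s_{ik}-v_i(\alpha_i)$.

An *arrangement* is a contract together with a Nash equilibrium $\alpha$ of the resulting game. It is *pure* if $\alpha$ is pure. Its *value* $F$ is the sum of the payoffs, and its *waste* is $W(\alpha)-F\ge0$, the expected amount discarded. The *second-best value* $V$ is the supremum of $F$ over all arrangements.

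A third partner is enough to make both randomization and waste necessary.

**Example 1** The output is 19 (success) or 0 (failure). Partners 1 and 2 either work at cost 3 or shirk at no cost. Partner 3 chooses between two costless methods. Twenty times the probability of failure is as follows.

| | both work | only 1 shirks | only 2 shirks | both shirk |
|---|---|---|---|---|
| method A | 2 | 8 | 6 | 12 |
| method B | 3 | 9 | 12 | 18 |

Pay each of partners 1 and 2 the amount $9.5$ after success and $-0.5$ after failure, and pay partner 3 nothing. It is an equilibrium for both to work while method B is chosen with probability $2/5$. One unit is discarded after failure, and the value is $10.6$.

Every pure profile other than (work, work, A) has $W\le10.3$. An arrangement with $F>10.3$ therefore uses all three of these actions. Let $r$ be the probability of B, and let $b_i$ be partner $i$'s share after success minus his share after failure. The incentive constraints give $b_1\ge10$, $b_2\ge60/(4+5r)$ and $b_3\ge0$. Evaluating the payoffs of partners 1 and 2 at the action work, we obtain

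$$F\le 19-6-(b_1+b_2)\frac{2+r}{20}\le 13-\frac{5(2+r)^2}{2(4+5r)}.$$

The right side rises to $10.6$ at $r=2/5$ and then falls. Hence $V=10.6$. A pure arrangement has $r=0$, which gives $F\le10.5$. A balanced one has $b_1+b_2+b_3=19$, which forces $r\ge8/15$ and $F\le10.6-1/150$.

## 3 Measuring the Need for Randomization

One arrangement *dominates* another if its value is at least as large. Since $V$ need not be attained in general (Legros and Matthews (1993)), we use the following definition. For an integer $l\ge1$, a game is *$l$-simple* if for every $\varepsilon>0$ it has an arrangement with $F\ge V-\varepsilon$ that is balanced or in which no partner uses more than $l$ actions. We seek the least $l$ for which all games of a given size are $l$-simple.

The standard argument by basic solutions gives a first bound.

**Proposition 2** *Every arrangement is dominated by one in which partner $n$ uses at most $N+1$ actions.*

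**Proof.** Fix the contract and $\alpha_{-n}$, and let $S$ be the support of $\alpha_n$. Choose a reference action for each $j<n$. The payoff differences between these actions and their alternatives are $N$ linear functions of partner $n$'s strategy. Consider the distributions on $S$ at which these functions take their original values. Each of them gives an equilibrium. They form a polytope defined by nonnegativity and $N+1$ equations, and the value is affine on it. An optimal vertex has at most $N+1$ positive coordinates. ■

## 4 Rescaling and Duality

In this section $K=2$. Write $P=\pi_1$ and $D=y_1-y_2$; the sign of $D$ plays no role. Incentives depend only on the bonuses $b_i=s_{i1}-s_{i2}$. Put

$$B=\sum_i b_i,\qquad U_i=b_iP(\alpha)-v_i(\alpha_i).$$

The budget constraints say that $\sum_i s_{i2}\le\min\{y_2,y_1-B\}$. We may assume equality, since a lump-sum payment does not affect incentives. Then

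$$F=\min\{y_2,y_1-B\}+\sum_iU_i, \tag{2}$$

and the contract is balanced exactly when $B=D$.

We now vary one partner's strategy while rescaling the bonuses of all the others. The change of variables is of the kind introduced by Charnes and Cooper (1962). Fix an arrangement and a partner $i$, and let $S$ be the support of $\alpha_i$. Let $R\subseteq\mathbb R^S$ be a linear space containing all the functions

$$a_i\mapsto P(a_i,a_j,\alpha_{-ij})-P(a_i,a_j',\alpha_{-ij}),\qquad j\ne i,\quad a_j,a_j'\in A_j .$$

We can always choose $R$ with $\dim R\le\sum_{j\ne i}(M_j-1)$. Define

$$C=\{z\in\mathbb R^S_+ : r\cdot z=r\cdot\alpha_i\text{ for all }r\in R\},\qquad |z|=\sum_{a\in S}z_a .$$

Given $z\in C$, replace $b_j$ by $|z|b_j$ for every $j\ne i$. Replace $\alpha_i$ by $z/|z|$, or by any action in $S$ if $z=0$. Keep $b_i$ and $\alpha_{-i}$.

Partner $i$ faces the same problem as before and still uses only best replies. By the definition of $C$, the payoff differences of every other partner are unchanged. So each $z\in C$ gives an arrangement. With $\bar b=\sum_{j\ne i}b_j$ and $B(z)=b_i+|z|\bar b$, its value is

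$$F(z)=\min\{y_2,y_1-B(z)\}+\bar b\sum_{a\in S}z_aP(a,\alpha_{-i})+\text{constant}. \tag{3}$$

**Lemma 3** *The original arrangement is dominated by one with the same $\alpha_{-i}$ that is balanced or in which partner $i$ uses at most $\max\{1,\dim R\}$ actions.*

**Proof.** Suppose $B\ne D$. Let $C'$ be the part of $C$ satisfying whichever of $B(z)\le D$ and $B(z)\ge D$ holds at $z=\alpha_i$. This is a nonempty polyhedron in the nonnegative orthant. On it $F$ is affine and bounded above by $\max W$, so $F$ is maximized at a vertex. If $B(z)=D$ there, the contract is balanced. Otherwise the point is a vertex of $C$ and has at most $\dim R$ positive coordinates. ■

Call the technology *additive* if $P(a)=\sum_i\varphi_i(a_i)$, and *multiplicative* if $P(a)=\theta+\prod_i\varphi_i(a_i)$, for real functions $\varphi_i$ and a real constant $\theta$.

**Theorem 4** *Suppose there are two outputs and any numbers of partners and actions.*

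*(i) If the technology is multiplicative, every arrangement is dominated by one that is balanced or pure.*

*(ii) If it is additive, or multiplicative with $\theta\notin(0,1)$, then $V$ is attained by a pure arrangement.*

**Proof.** (i) We may take $R$ to be the span of $\varphi_i$. Apply Lemma 3 to $i=1,\dots,n$ in turn, stopping if the contract becomes balanced. No step alters the strategy of another partner, so otherwise we end at a pure profile.

(ii) There are finitely many pure profiles, and the best contract for an implementable profile solves a bounded linear program. It is therefore enough to dominate every arrangement by a pure one. We again treat the partners in turn.

In the additive case, take $R$ to be the constant functions. Then $C$ is the simplex on $S$ and (3) is affine, so a pure strategy maximizes it.

In the multiplicative case we may assume that the product is not identically zero. Since $\theta\notin(0,1)$, the product $P-\theta$ does not change sign, so no factor changes sign. We may therefore assume $\varphi_i\ge0$. Take $R$ to be the span of $\varphi_i$. On $C$ we have $\sum_az_aP(a,\alpha_{-i})=\theta|z|+\text{constant}$, and hence

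$$F(z)=\min\{y_2,y_1-B(z)\}+\theta B(z)+\text{constant}.$$

The two slopes $\theta$ and $\theta-1$ do not have opposite signs, so $F$ is a monotone function of $|z|$. If it is nonincreasing, or if $C$ is bounded, it is maximized at a vertex of $C$. Such a vertex has at most one positive coordinate.

Otherwise $F$ is nondecreasing in $|z|$, and $\varphi_i(a)=0$ for some $a\in S$. Starting from $z=\alpha_i$ and letting $z_a\to\infty$, we see that the value of the current arrangement is at most $W(a,\alpha_{-i})$. Now give the entire output to partner $i$. Let the others choose cheapest actions, and let $i$ choose a pure best reply. This reply maximizes $W$ given the others' actions. Since $P(a,\cdot)=\theta$ is constant, this pure arrangement has value at least $W(a,\alpha_{-i})$. ■

To compare this with Cheng's theorem, let $P$ be a two-by-two matrix and put $\Pi=P_{11}+P_{22}-P_{12}-P_{21}$. If $\Pi=0$, the technology is additive. Otherwise subtracting $\theta=\det P/\Pi$ from every entry gives a singular matrix, so the technology is multiplicative. Cheng's parameter $L$ equals $-\theta$. Theorem 4 thus extends both his alternative and his finding that a mixed optimum is needed only when $-1<L<0$.

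We turn to arbitrary technologies with two partners. Lemma 3 limits partner 2 to $M_1-1$ actions, but does not restrict partner 1 when $M_2>M_1$. For this we use duality.

**Theorem 5** *With two partners and two outputs, $V$ is attained by an arrangement that is balanced or in which each partner uses at most $M_1-1$ actions.*

**Proof.** Regard $P$ as an $M_1\times M_2$ matrix, and put $x=b_2\alpha_1$ and $z=b_1\alpha_2$. For some nonempty sets $S_1\subseteq A_1$ and $S_2\subseteq A_2$, an arrangement satisfies

$$
\begin{aligned}
&(Pz)_a-v_1(a)\le U_1\ \text{ for all } a,\ \text{ with equality on } S_1,\\
&(x^{\top}P)_f-v_2(f)\le U_2\ \text{ for all } f,\ \text{ with equality on } S_2,\\
&x=0\text{ off }S_1,\quad z=0\text{ off }S_2,\quad (x\ge0\text{ or }x\le0),\quad (z\ge0\text{ or }z\le0).
\end{aligned}
\tag{4}
$$

Conversely, every solution of (4) comes from an arrangement. Take $b_1=\sum_fz_f$, $b_2=\sum_ax_a$, $\alpha_1=x/b_2$ and $\alpha_2=z/b_1$. If a denominator vanishes, take any distribution on the corresponding $S_i$.

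Separate the solutions according to $S_1$, $S_2$ and the signs of $x$, $z$ and $B-D$. This gives finitely many polyhedra, on each of which $F$ and $|b_1|$ are affine. As $F$ is bounded above, $V$ is attained. The maximizers also form a finite union of polyhedra, so we can choose one with $|b_1|$ as small as possible.

If $B=D$, we are done. Suppose $b_1=0$. Then partner 1 uses only cheapest actions, and these are best replies to everything. Moreover $U_2=\max_f[b_2P(\alpha_1,f)-v_2(f)]$ is convex in $\alpha_1$. Some action in the support of $\alpha_1$, together with a pure best reply, therefore gives a pure optimal arrangement. The case $b_2=0$ is symmetric.

Assume now that $B\ne D$ and $b_1b_2\ne0$. We claim that $\alpha_1$ is not completely mixed. Suppose that it is.

Let $\tau=0$ if $B<D$ and $\tau=1$ if $B>D$. Subtract $\tau$ from every entry of $P$ to obtain $\hat P$, and put $\hat U_i=U_i-\tau b_i$. System (4) keeps its form in these variables. By (2), $F=\hat U_1+\hat U_2+\text{constant}$ near the chosen solution.

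Let $S_2$ be the support of $\alpha_2$, and let $T\supseteq S_2$ be the set of partner 2's best replies. Suppose $h\in\mathbb R^{A_1}$ and $\rho\in\mathbb R$ satisfy

$$(h^{\top}\hat P)_f=\rho\ \ (f\in S_2),\qquad (h^{\top}\hat P)_f\le\rho\ \ (f\in T\setminus S_2).$$

No coordinate of $x$ is zero. For small $t>0$, replacing $(x,\hat U_2)$ by $(x+th,\hat U_2+t\rho)$ therefore gives another solution. Optimality implies $\rho\le0$. By Farkas' lemma there is a vector $\alpha_2'\in\mathbb R^{A_2}$, zero outside $T$, with

$$\hat P\alpha_2'=0,\qquad \sum_f\alpha_2'(f)=1,\qquad \alpha_2'(f)\le0\ \ (f\in T\setminus S_2).$$

This is an extended deviation in Cheng's sense. It has the additional property of making one output certain whatever partner 1 does.

Put $z'=b_1(\alpha_2-t\alpha_2')$. For small $t>0$, the vector $\alpha_2-t\alpha_2'$ is nonnegative and vanishes outside $T$, and $\hat Pz'=\hat Pz$. Hence $(x,z',\hat U_1,\hat U_2)$ is a solution, with $T$ in place of $S_2$, and it has the same value. Partner 1's bonus is now $(1-t)b_1$. This contradicts the minimality of $|b_1|$ and proves the claim.

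Partner 1 thus uses at most $M_1-1$ actions. Apply Lemma 3 to partner 2, with $\dim R\le M_1-1$. This leaves $\alpha_1$ unchanged and gives the result. ■

## 5 Two-by-Two Games with Many Outputs

When both partners have two actions, additional outputs either separate their deviations or can be reduced to two outputs. The first half of the next proof is the usual identifiability argument, as in Fudenberg, Levine and Maskin (1994).

**Theorem 6** *Suppose there are two partners with two actions each and any number of outputs. Then either the values of balanced arrangements approach $\max W$, or $V$ is attained by an arrangement that is balanced or pure.*

**Proof.** Let $p$ and $q$ be the probabilities of the partners' first actions, and write

$$\pi(\alpha)=\pi^0+pr_1+qr_2+pq\,r_{12}.$$

A switch by partner 1 from his second action to his first changes the distribution by $r_1+qr_{12}$. For partner 2 the change is $r_2+pr_{12}$. The exterior product of these two vectors is

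$$r_1\wedge r_2+p\,r_1\wedge r_{12}+q\,r_{12}\wedge r_2 .$$

If this is not identically zero, the two vectors are independent for a dense set of $(p,q)$. At any such point we can choose $s_1\in\mathbb R^K$ so that $s_1\cdot(r_1+qr_{12})$ and $(y-s_1)\cdot(r_2+pr_{12})$ equal the respective cost differences. Under the balanced contract $(s_1,y-s_1)$ both partners are indifferent, and the value is $W(\alpha)$. This gives the first alternative.

Otherwise $r_1,r_2,r_{12}$ are pairwise dependent, so all the $\pi(a)$ lie on a line. If they coincide, any balanced contract with cheapest actions is optimal. If not, the line meets the probability simplex in a segment with distinct endpoints $\eta^1,\eta^2$, and

$$\pi(a)=P(a)\eta^1+(1-P(a))\eta^2,\qquad 0\le P(a)\le1.$$

Consider the two-output game with technology $P$ and revenues $\hat y_l=\eta^l\cdot y$, $l=1,2$. A contract $s$ of the original game induces the contract $\hat s_{il}=\eta^l\cdot s_i$, which has the same payoffs at every profile.

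For the converse, the two endpoints give coordinates $k_1,k_2$ with $\eta^1_{k_1}>0=\eta^2_{k_1}$ and $\eta^2_{k_2}>0=\eta^1_{k_2}$. For $t\in\mathbb R^2$, let $\iota(t)\in\mathbb R^K$ have the entry $t_l/\eta^l_{k_l}$ at $k_l$ and zeros elsewhere. Then $\eta^l\cdot\iota(t)=t_l$, and $\iota$ preserves nonnegativity. A contract $\hat s$ is therefore induced by the contract

$$s_1=\iota(\hat s_1),\qquad s_2=y-s_1-\iota(\hat y-\hat s_1-\hat s_2),$$

which is balanced when $\hat s$ is. The second alternative now follows from Theorem 5. ■

## 6 Games that Require Both Randomization and Waste

We now generalize Example 1. Partners $j<n$ are *workers*, and partner $n$ is an *inspector* whose actions change the effect of each way of shirking. Randomization by the inspector lowers the penalties that the workers need. The construction must also prevent him from absorbing those penalties as a budget breaker.

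**Theorem 7** *For every size with $\sigma\ge2$, there is a game of that size in which $V$ is attained and the following holds. Along any sequence of arrangements whose values tend to $V$, the waste tends to a positive limit, and every limit point of partner $n$'s strategies uses at least $\sigma$ actions.*

**Proof.** We distinguish three cases, with parameters to be used below.

| case | sizes | $b^*$ | $g^*$ | $\xi$ |
|---|---|---|---|---|
| I | $n\ge3$ | 0 | 0 | 0 |
| II | $n=2$, and $K=2$ or $M_1=2$ | 1 | 0 | 0 |
| III | $n=2$, $K\ge3$, $M_1\ge3$ | 0 | $1/\xi$ | positive |

In cases I and III we have $N\ge2$. In case II we have $M_2\ge\sigma+1$, and in case III we have $\sigma=N+1$.

*Step 1: auxiliary functions and vectors.* For $u\in\mathbb R^N$ define the linear functions

$$\Sigma(u)=\sum_eu_e,\qquad \lambda(u)=\frac{u_1}{2N},\qquad \mu(u)=\Sigma(u)-N\lambda(u).$$

For $u$ near zero put $q(u)=1+\lambda(u)$ and $H(u)=\sum_e1/(1+u_e)$. We have $H=N-\Sigma+\sum_eu_e^2/(1+u_e)$ and $|\lambda\Sigma|\le\|u\|^2/2$ in the Euclidean norm. For small $u$ it follows that

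$$qH+\mu-N=q\sum_e\frac{u_e^2}{1+u_e}-\lambda\Sigma\ \ge\ \frac{\|u\|^2}{4}. \tag{5}$$

Let $\mathcal L=\ker\mu$ if $K=2$, and $\mathcal L=\mathbb R^N$ otherwise. By (1), $\dim\mathcal L\ge\sigma-1$. Put $\omega=(2,-1,0,\dots,0)$ if $N\ge2$, and $\omega=1$ if $N=1$. The latter occurs only when $K\ge3$, so $\omega\in\mathcal L$.

Let $w^0=-(\sigma-1)\omega$. Let $w^1,\dots,w^{\sigma-1}$ be the vertices of a small $(\sigma-2)$-dimensional simplex in $\mathcal L$ with barycenter $\omega$, parallel to a subspace that does not contain $\omega$. Then:

(a) $w^0,\dots,w^{\sigma-1}$ are affinely independent and sum to zero;

(b) $\Sigma(w^f)>0$ and $\lambda(w^f-w^0)>0$ for $f\ge1$;

(c) $\mu(w^0)=0$ if $N\ge2$, and $\mu(w^f)=0$ for all $f$ if $K=2$.

Put $C_0=2\max_{f\ge1}\lambda(w^f-w^0)$. In case III the $w^f$ span $\mathbb R^N$. By (a) and (c), the numbers $\mu(w^f)$ with $f\ge1$ then take both signs. In that case set

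$$\zeta=\min\Big\{\max_f\mu(w^f),\,-\min_f\mu(w^f)\Big\}>0,\qquad \xi=\min\Big\{\frac14,\frac{\zeta}{4C_0}\Big\}.$$

Finally choose $\delta>0$ sufficiently small. Constants in $O(\delta)$ depend only on the choices made before $\delta$.

*Step 2: the game.* Partition $\{1,\dots,N\}$ into sets $E_j$, $j<n$, with $|E_j|=M_j-1$. Worker $j$ can work at cost $c_j=|E_j|+\xi$, or shirk in one of the ways $e\in E_j$ at no cost.

The inspector has *modes* $f=0,\dots,\sigma-1$, and mode $f$ carries the vector $\delta w^f$. In case II he also has a *spare action*, which carries $\delta w^0$. Any further actions needed to reach $M_n$ are copies of mode 0, and we identify them with it.

At a mixed profile, let $u=O(\delta)$ be the expectation of the inspector's vector. Let $\chi$ be the probability of the spare action, so that $\chi=0$ outside case II. Let $x_e$ be the probability of the shirking action $e$, and put

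$$X_j=\sum_{e\in E_j}x_e,\quad J_j=\sum_{e\in E_j}x_e(1+u_e),\quad X=\sum_{j<n}X_j,\quad J=\sum_{j<n}J_j .$$

Let $\bar z=0$ if $K=2$, and $\bar z=1$ otherwise. Define

$$Q=q(u)+\chi+J,\qquad Z=\bar z+\mu(u)+\xi X .$$

These are affine in each partner's strategy and satisfy $1/2\le Q\le n+2$ and $0\le Z\le2$.

For now there are three outputs. With $\kappa=1/(n+5)$, outputs 2 and 3 have probabilities $\kappa Q$ and $\kappa Z$, and output 1 has the remaining probability. The revenue $y_1$ is arbitrary, and

$$\kappa(y_1-y_2)=N+b^*-\delta^2,\qquad \kappa(y_1-y_3)=1+g^* .$$

The inspector's cost is $v_n=d^*-b^*(q(u)+\chi)-g^*(\bar z+\mu(u))$, where the constant $d^*$ makes it nonnegative. Thus

$$b^*Q+g^*Z+v_n=d^*+b^*J+g^*\xi X. \tag{6}$$

For a contract, put $b_i=\kappa(s_{i1}-s_{i2})$, $g_i=\kappa(s_{i1}-s_{i3})$ and $t=y_1-\sum_is_{i1}\ge0$. Partner $i$ minimizes the loss $L_i=b_iQ+g_iZ+v_i$, and

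$$F=y_1-t-\sum_iL_i .$$

Consider the contract with $t=0$, with $(b_n,g_n)=(b^*,g^*)$, and with $b_j=|E_j|$ for each worker. Give $g_1=1$ to worker 1 and $g_j=0$ to the other workers. This contract is feasible and discards revenue only at output 2. It is an equilibrium for all workers to work while the inspector mixes uniformly over his modes, because every partner is then indifferent among all his actions. The value is

$$V^*=y_1-N-\bar z-\sum_{j<n}c_j-d^* .$$

*Step 3: arrangements of high value.* Substituting (6) into $W$ gives, at every profile,

$$V^*-W=\Sigma(u)+N\chi+(N+b^*)J+g^*\xi X-\sum_{j<n}|E_j|X_j-\delta^2Q. \tag{7}$$

In each of the three cases, $N+b^*+g^*\xi-|E_j|\ge1$ for every worker. Also $J\ge(1-O(\delta))X$. The terms of (7) involving $J$, $X$ and $X_j$ therefore sum to at least $X/2$.

From now on fix an arrangement with $F\ge V^*-\delta^2$. Since $W\ge F$,

$$\Sigma(u)+N\chi+X/2\le(n+3)\delta^2 .$$

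Hence $X=O(\delta)$, and every worker works with positive probability. By (b), every action of the inspector other than mode 0 makes $\Sigma(u)+N\chi$ at least a fixed positive multiple of $\delta$. So mode 0 is used.

*Step 4: the inspector's incentives.* Put $\hat b=b_n-b^*$ and $\hat g=g_n-g^*$. By (6),

$$L_n=\hat bQ+\hat gZ+d^*+b^*J+g^*\xi X. \tag{8}$$

We claim that

$$\hat b\ge4\xi|\hat g|. \tag{9}$$

In case II, a switch from mode 0 to the spare action changes $L_n$ by $\hat b$. Hence $\hat b\ge0$, which is (9).

In cases I and III, a switch from mode 0 to mode $f\ge1$ changes $L_n$ by $\delta[\hat b\gamma_f+\hat g\mu(w^f)]$, where

$$\gamma_f=\lambda(w^f-w^0)+\sum_ex_e(w_e^f-w_e^0).$$

This change must be nonnegative. By (b) and $X=O(\delta)$, we have $0<\gamma_f\le C_0$. By (a) and (c), some $f\ge1$ has $\hat g\mu(w^f)\le0$, so $\hat b\ge0$. In case III we can choose $f\ge1$ with $\hat g\mu(w^f)\le-\zeta|\hat g|$, which gives $\hat b\ge\zeta|\hat g|/C_0$. This proves (9).

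*Step 5: the workers' incentives.* Work is a best reply for worker $j$, so

$$b_j(1+u_e)+\xi g_j\ge|E_j|+\xi\qquad(e\in E_j).$$

Divide by $1+u_e$, average over $e\in E_j$, and sum over the workers. Recall that there is only one worker when $\xi\ne0$. With $\bar b=\sum_{j<n}b_j$ and $\bar g=\sum_{j<n}g_j$, we obtain

$$\bar b\ge H(u)\Big(1+\frac{\xi(1-\bar g)}{N}\Big). \tag{10}$$

In cases I and II the same constraints give $b_j\ge1/2$ for each worker.

A worker's loss equals his loss from working. Since $\xi(X-X_j)=0$ in every case,

$$L_j=b_j(q+\chi+J-J_j)+g_j(\bar z+\mu(u))+c_j. \tag{11}$$

Put

$$\Gamma=\sum_{j<n}b_j(\chi+J-J_j)+b^*J+g^*\xi X .$$

In case I, $\Gamma\ge(n-2)J/2$. In case II, $\Gamma\ge\chi/2+J$. In case III, $\Gamma=X$. So in all cases $\Gamma\ge(\chi+X)/4$.

*Step 6: the bound on the value.* Let $\eta=\bar z+\mu(u)-\xi qH/N$. Adding (8) and (11) over the partners and using (10), we find

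$$V^*-F\ \ge\ t+(qH+\mu-N)+\Gamma+(\bar g-1)\eta+\hat bQ+\hat gZ .$$

For small $\delta$ we have $0\le\eta\le2$ and $0\le Z-\eta=\xi(X+qH/N)\le2\xi$. The budget constraint at output 3 says that $\bar g-1\ge-\hat g-\kappa t$. Therefore

$$V^*-F\ \ge\ t(1-\kappa\eta)+(qH+\mu-N)+\Gamma+\big[\hat bQ+\hat g(Z-\eta)\big].$$

The first term is nonnegative. So is the bracket, by (9) and $Q\ge1/2$. Together with (5), this gives

$$V^*-F\ \ge\ \tfrac14\big(\|u\|^2+\chi+X\big).$$

It follows that $V=V^*$. If $F\to V$, then $u$, $\chi$ and $X$ tend to zero. By (a), the probability of each mode tends to $1/\sigma$. By (7), $W\to V+\delta^2$, so the waste tends to $\delta^2$.

*Step 7: the number of outputs.* If $K=2$, then $Z$ is identically zero and output 3 can be deleted. If $K>3$, split output 1 into $K-2$ equally likely outputs whose revenues average to $y_1$. Averaging the shares over these outputs turns any contract into a three-output contract with the same payoffs and waste. Conversely, a three-output contract extends to the new game if the deviation of the revenue from $y_1$ is assigned to partner 1. The conclusions therefore carry over. ■

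## 7 Second-Best Contracts for Every Size

We can now state the main result.

**Theorem 8** *Fix $n\ge2$, $2\le M_1\le\dots\le M_n$ and $K\ge2$. The least $l\ge1$ for which every game of size $(M_1,\dots,M_n;K)$ is $l$-simple is the number $\sigma$ in (1).*

*In particular, balanced or pure arrangements approach the second best in every game of this size if and only if $n=2$, $M_1=2$, and at least one of $M_2$ and $K$ equals 2.*

**Proof.** If $n=K=2$, then $\sigma=M_1-1$, and every game is $\sigma$-simple by Theorem 5. If $n=2$ and $M_1=M_2=2$, Theorem 6 gives the same conclusion.

For all other sizes $M_i\le\sigma$ for every $i<n$, so only partner $n$ has to be considered. If $K\ge3$, apply Proposition 2. If $K=2$, apply Lemma 3 with $i=n$ and $\dim R\le N$. Thus every game is $\sigma$-simple.

When $\sigma\ge2$, the game of Theorem 7 is not $(\sigma-1)$-simple. The last assertion lists the sizes for which (1) gives $\sigma=1$. ■

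**Remark 9** The number $\sigma$ stays the same under the asymptotic reading used by Cheng, in which the waste need only tend to zero or the profiles need only converge to one with small supports. Our upper bounds give exact balance or exact support restrictions, while Theorem 7 excludes the limiting versions as well.

**Remark 10** With two partners and two outputs, the proofs also give a way to find an optimal contract. By Theorem 5 and Proposition 2, some optimum solves (4) with $|S_2|\le M_1$. It suffices to maximize (2) for each choice of $S_1$, $S_2$ and the three signs. This requires at most $8\cdot2^{M_1}M_2^{M_1}$ linear programs, a number polynomial in $M_2$ when $M_1$ is fixed.
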